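# Optimal linear estimation for continuous fields of measurements: a proof by a geometric series

Claude

*Autonomous unpublished manuscript*

## Summary

Sansò and Sona (1995) showed that every bounded linear functional of an unknown field has a unique best linear unbiased estimator. Their hypotheses are white noise with intensity bounded above and away from zero, and a bounded, injective observation operator with closed range.

Their theorem, with its formulae for the estimator and the variance, is proved here by summing a geometric series and expanding a square. Both devices are classical. The proof is more elementary than the shortest earlier one known to us, though not appreciably shorter if the projection theorem is taken for granted.

The same series decides which functionals are linearly estimable without bias when the operator is merely bounded and the intensity is bounded only from below.

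## 1. Introduction

Consider a finite adjustment $Y=Ax+\nu$, with $A$ of full column rank and centred noise of positive definite covariance $C$. The Gauss–Markov theorem in the form of Aitken (1935) is proved in two moves. First one inverts the normal matrix

$$N=A^+C^{-1}A, \tag{1.1}$$

where $A^+$ is the transpose. Then one checks that, in estimating $g^+x$, any change of the weights $C^{-1}AN^{-1}g$ which preserves unbiasedness increases the variance.

The second move does not depend on the dimension. The first is free for matrices, but needs an argument when $x$ and the observations are whole fields.

Sansò and Sona (1995), cited below as SS, treat this case in their section 3. They describe the unbiased weights by an orthogonal decomposition, change the norm, and invoke the existence of a shortest element in a closed linear manifold. They then identify this element by a Lagrange multiplier, invert the normal operator by coercivity, and compute the variance.

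The shortest earlier argument we know is the Hilbert space one (cf. Parzen 1961; Kruskal 1968; Luenberger 1969), which is also implicit in Remark 3.2 and formula (3.55) of SS. One introduces the scalar product weighted by $C^{-1}$, checks that the space of admissible signals is complete for it, applies the projection theorem or the Riesz theorem, and concludes by Pythagoras. A recent proof by projection, for a nuclear covariance leaving the signal space invariant, is in Tappe (2023). Continuous observations of finitely many parameters are studied by Dette, Pepelyshev and Zhigljavsky (2016).

We replace the first three steps of that argument by an explicit sum. Weighting the data by their relative precision gives a biased estimator. Its bias is again a linear functional of $x$, smaller than the original one by a fixed factor. We estimate this bias in the same way, and repeat. The resulting geometric series is the optimal estimator.

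**Remark 1.1**

The theorem is that of SS, and the last step of our proof is the classical one. The series is Neumann's. Its use for minimum norm problems goes back to Landweber (1951) and Showalter (1967), and its reading as iterated bias correction is familiar in statistics (Hall and Martin 1988; Beyhum et al. 2026). Our contribution is only the arrangement, in which the normalization chosen by SS makes the convergence evident from a pointwise inequality.

The adjoint $A^+$ occurs in the statement, and we take it as given. In general its existence rests on the Riesz theorem. We make no further use of that theorem.

## 2. Measurements and Wiener measures

In this section we set up the model without using any result of SS. All spaces are real.

Measurements are taken on domains $D_1,\dots,D_n$, each with its Lebesgue or surface measure. Let $D$ be their disjoint union and $H_Y=L^2(D)$. On $D_i$ the noise intensity is $c=\sigma_{0i}^2/\rho_i$, where $\rho_i>0$ is the density of measurements. We write $C$ for multiplication by $c$, and assume throughout that

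$$c\ge a^2>0 . \tag{2.1}$$

The admissible weights form the Hilbert space

$$H_C=\Big\{f:\ V(f):=\int_D c f^2\,dt<\infty\Big\}\subset H_Y ,$$

which is all of $H_Y$ when $c$ is bounded.

The noise has a classical series construction (cf. Hida 1980). Take an orthonormal basis $\{e_k\}$ of $H_Y$ and independent standard normal variables $\xi_k$, and put

$$W(f)=\sum_k\langle \sqrt c\,f,e_k\rangle_Y\,\xi_k ,\qquad f\in H_C .$$

By Parseval's identity the series converges in mean square, and

$$E\{W(f)\}=0,\qquad E\{W(f)W(h)\}=\int_D c\,fh\,dt . \tag{2.2}$$

Thus $\mu_w(S)=W(\chi_S)$, for $\chi_S\in H_C$, is a Wiener measure with the covariance required in SS, and $W(f)$ is the integral of $f$ against it. Only (2.2) will be used, so normality plays no role.

The unknown $x$ lies in a Hilbert space $H_X$, and $A:H_X\to H_Y$ is a bounded linear operator. The observation equation is $d\mu_Y=(Ax)\,dt+d\mu_w$, and the linear estimators are

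$$L_f=\int_D f\,d\mu_Y=\langle A^+f,x\rangle_X+W(f),\qquad f\in H_C .$$

Hence $L_f$ has variance $V(f)$, and it is unbiased for $\langle g,x\rangle_X$, for every $x$, exactly when

$$A^+f=g . \tag{2.3}$$

**Remark 2.1**

SS obtain $\mu_w$ as a mean square limit of discrete measures (their Theorem 2.1). That statement fails as written. Take $[0,1]$ with uniform density and $M$ equal cells. Their definitions (2.12) and (2.20) give the whole interval the measure

$$Z_M=M^{-1/2}\sum_{i\le M}\nu_{0i},$$

where the $\nu_{0i}$ are independent, centred and of variance $\sigma_0^2$. Since $E\{Z_MZ_{4M}\}=\sigma_0^2/2$, we have $E\{(Z_{4M}-Z_M)^2\}=\sigma_0^2$ for every $M$. So the sequence is not Cauchy; their estimate (2.26) only compares indices a fixed distance apart. Their estimation theorem is unaffected, because it needs only (2.2).

## 3. Optimal linear estimation

We first work under the hypotheses of SS, namely

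$$a^2\le c\le b^2,\qquad \|x\|_X=\|Ax\|_Y . \tag{3.1}$$

The second condition means that $A^+A=I$, and it gives $\|A\|\le1$ and $\|A^+\|\le 1$. Other norms on $H_X$ are covered in Remark 3.2. The normal operator $N$ is defined by (1.1).

**Theorem 3.1** (Sansò and Sona)

*Assume (3.1). Then $N$ has a bounded inverse. For every $g\in H_X$ there is exactly one weight of minimum variance among those giving unbiased estimators of $\langle g,x\rangle_X$. This weight and its variance are*

$$\hat f=C^{-1}AN^{-1}g,\qquad V(\hat f)=\langle g,N^{-1}g\rangle_X . \tag{3.2}$$

*Proof.* Put

$$B=I-a^2N=A^+(I-a^2C^{-1})A .$$

The middle factor multiplies by $1-a^2/c$, which lies between $0$ and $q=1-a^2/b^2<1$. Hence $\|B\|\le q$, and the geometric series inverts $a^2N=I-B$:

$$N^{-1}=a^2\,(I+B+B^2+\cdots). \tag{3.3}$$

Let $\lambda=N^{-1}g$ and $\hat f=C^{-1}A\lambda$. Then $A^+\hat f=g$, so $\hat f$ is unbiased, and $V(\hat f)=\langle\hat f,A\lambda\rangle_Y=\langle g,\lambda\rangle_X$. Any unbiased weight is $\hat f+h$ with $A^+h=0$, and

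$$V(\hat f+h)=V(\hat f)+2\langle A^+h,\lambda\rangle_X+V(h)=V(\hat f)+V(h).$$

This exceeds $V(\hat f)$ unless $h=0$. ∎

**Remark 3.1**

The partial sums of (3.3) are the successive bias corrections of section 1. Set

$$\lambda_m=a^2\sum_{k<m}B^kg,\qquad f_m=C^{-1}A\lambda_m . \tag{3.4}$$

The sum telescopes to give

$$A^+f_m=N\lambda_m=g-B^mg . \tag{3.5}$$

Under (3.1), the bias of $L_{f_m}$ is therefore at most $q^m\|g\|_X\|x\|_X$ in absolute value.

**Remark 3.2**

SS also allow any Hilbert norm on $H_X$ for which $A$ is bounded and injective with closed range, still with $a^2\le c\le b^2$. Only the ratio of the series changes.

Banach's theorem, that a bounded linear bijection between Banach spaces has a bounded inverse, gives $\|Ax\|_Y\ge\kappa\|x\|_X$ for some $\kappa>0$. So $\langle x,Nx\rangle_X\ge\alpha\|x\|_X^2$ with $\alpha=\kappa^2/b^2$. With $\tau=\alpha/\|N\|^2$, the standard estimate (cf. Zarantonello 1960) reads

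$$\|x-\tau Nx\|_X^2\le\big(1-2\tau\alpha+\tau^2\|N\|^2\big)\|x\|_X^2=\big(1-\alpha^2/\|N\|^2\big)\|x\|_X^2 .$$

Thus $N^{-1}=\tau\sum_{k\ge0}(I-\tau N)^k$, and the second half of the proof is unchanged. For a given functional, neither unbiasedness nor variance refers to the norm of $H_X$. By uniqueness, all these norms lead to the same estimator.

**Remark 3.3**

For correlated noise, SS take weights with $(f,Cf)<\infty$, signals with $(y,C^{-1}y)<\infty$, and the norm $\|x\|_X^2=(Ax,C^{-1}Ax)$. Here $C$ is the covariance operator and $(\cdot,\cdot)$ is the pairing of weights with signals. Then $N=I$, so there is nothing to invert. The second half of the proof, with $\lambda=g$, gives their solution $\hat f=C^{-1}Ag$.

We now return to white noise and go beyond the hypotheses of SS. The weights (3.4) make sense even if $N$ has no inverse. So we allow $A$ to be rank deficient or to have a non-closed range, and we allow the densities to approach zero. Rescaling the norm of $H_X$, we may suppose $\|A\|\le1$.

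The following result is a statistical form of the known convergence of Landweber's iteration. It is not needed for Theorem 3.1.

**Theorem 3.2**

*Assume only (2.1) and $\|A\|\le1$. Put $B=I-a^2N$ and, for $g\in H_X$,*

$$s_k=a^2\langle g,B^kg\rangle_X,\qquad v=\sum_{k\ge0}s_k .$$

*Every $s_k$ is non-negative, and an unbiased weight $f\in H_C$ for $\langle g,x\rangle_X$ exists if and only if $v<\infty$. In that case the weights (3.4) converge in $H_C$ to the unique unbiased weight of minimum variance, and that variance is $v$.*

*Proof.* The operator $B$ is selfadjoint. It is non-negative because $a^2\langle u,Nu\rangle_X\le\|Au\|_Y^2\le\|u\|_X^2$. So both $s_{2j}=a^2\|B^jg\|_X^2$ and $s_{2j+1}=a^2\langle B^jg,BB^jg\rangle_X$ are non-negative.

For any $u\in H_X$ we have $V(C^{-1}Au)=\langle u,Nu\rangle_X<\infty$. Identity (3.5) is algebraic and still holds. Hence, for $0\le j\le m$,

$$V(f_m-f_j)=\langle\lambda_m-\lambda_j,\,B^jg-B^mg\rangle_X=\sum_{k=j}^{m-1}(s_{k+j}-s_{k+m})\le\sum_{k=2j}^{m+j-1}s_k . \tag{3.6}$$

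Taking $j=0$ gives $V(f_m)\le v_m$, where $v_m=\sum_{k<m}s_k$.

If $f\in H_C$ is unbiased, then $\int_D cff_m\,dt=\langle A^+f,\lambda_m\rangle_X=v_m$. Therefore

$$0\le V(f-f_m)=V(f)-2v_m+V(f_m)\le V(f)-v_m , \tag{3.7}$$

and so $v\le V(f)<\infty$.

Conversely, let $v<\infty$. By (3.6), $f_m$ converges to some $\hat f$ in $H_C$, and by (2.1) also in $H_Y$. Since $a^2\|B^mg\|_X^2=s_{2m}\to0$, identity (3.5) gives $A^+\hat f=g$.

Passing to the limit in (3.7), we obtain $V(f)\ge v+V(f-\hat f)$ for every unbiased $f$. Also $V(\hat f)=\lim V(f_m)\le v$. Hence $V(\hat f)=v$, and no other unbiased weight attains this value. ∎

## 4. Examples

The first two examples check the series where it can be summed by hand. The third shows how it can be used in computation.

**Example 4.1**

Two instruments observe the same function $x\in L^2(0,1)$, with intensities $c_1,c_2$ between $a^2$ and $b^2$. Then

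$$Ax=(x,x),\qquad \|x\|_X^2=2\int_0^1 x^2dt,\qquad A^+f=\tfrac12(f_1+f_2).$$

With $p_i=a^2/c_i$, the operator $B$ multiplies by $1-(p_1+p_2)/2$. The functional $\int\varphi x\,dt$ has representer $g=\varphi/2$, and (3.3) gives the usual weighted mean:

$$\hat f_i=\frac{p_i\,\varphi}{p_1+p_2},\qquad V(\hat f)=a^2\int_0^1\frac{\varphi^2}{p_1+p_2}\,dt . \tag{4.1}$$

**Example 4.2**

Keep the same operator, but let the densities vanish at an end point. By monotone convergence, the number $v$ of Theorem 3.2 is still the integral in (4.1). Let both instruments have the same $\sigma_0^2$, and take $a^2=\sigma_0^2/2$.

If $\rho_1=\rho_2=2t$, then $p_1+p_2=2t$, and the integral diverges for $\varphi=1$. So the mean value of $x$ has no unbiased weight in $H_C$.

If instead $\rho_1=2t$ and $\rho_2=2(1-t)$, then $p_1+p_2=1$. Every $\varphi\in L^2$ is now estimable, with $\hat f=(t\varphi,(1-t)\varphi)$, although neither density satisfies the hypotheses of SS.

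**Example 4.3**

In the gravimetry–gradiometry example of SS the densities are uniform, and $A$ and $A^+$ act degree by degree on spherical harmonics. Suppose now that each density varies over its sphere by at most a factor $K$. (Latitude-dependent weights are discussed by Sacerdote and Sansò 1990.)

Multiply each observation equation by a constant so that $\inf c_i=1$, and norm $H_X$ as in (3.1). Then we may take $q=1-1/K$. Each term of (3.3) requires, on each sphere, one harmonic synthesis, one pointwise multiplication and one harmonic analysis. For $K=2$, twenty terms leave a bias of at most $10^{-6}\|g\|_X\|x\|_X$.

## 5. Conclusions

Under (3.1), the existence, uniqueness, form and variance of the optimal estimator follow from the inequality $0\le1-a^2/c\le q<1$ and the expansion of one square. The proof needs no second scalar product, projection theorem or multiplier, and it provides an algorithm with an error bound. For a merely bounded operator and an intensity bounded from below, the same series gives a necessary and sufficient condition for linear unbiased estimability.

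We have not revisited the complementary results of SS on the estimation of $\sigma_0^2$ and on estimators of the whole field. Like theirs, our argument is confined to linear observation equations and linear estimators.
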